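# On the cost of wrapping a kernel in density estimation for circular data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The wrapped kernel density estimator is compared with the Parzen–Rosenblatt type estimator for an arbitrary symmetric, nonnegative, bounded and integrable kernel, each estimator using the bandwidth that is optimal for the mean integrated squared error (MISE). If the Parzen–Rosenblatt type estimator attains the rate $n^{-2/3}$ of the Cauchy kernel at a non-uniform square integrable density, the upper limit of the efficiency of the wrapped estimator is at least $1/4$. This constant cannot be raised to $0.77$. The rate $n^{-2/3}$ is an exact threshold. Once it is relaxed by any diverging factor, there are kernels for which the Parzen–Rosenblatt type estimator attains it at every smooth non-uniform density, while the wrapped estimator converges arbitrarily slowly, whatever its bandwidth. For unimodal kernels the threshold is $n^{-1/2}$. We also find the thresholds for densities of exact smoothness less than two and, beyond each threshold, the best rate that the wrapped estimator is guaranteed to inherit.

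KEYWORDS: Circular data; Density estimation; Efficiency; Mean integrated squared error; Wrapped kernel.

AMS 2020 SUBJECT CLASSIFICATIONS: 62H11, 62G07, 62G20

## 1 Introduction

Let $X_1,X_2,\ldots$ be independent angles with a common density $f\in L^2([0,2\pi))$, assumed throughout not to be uniform. By a kernel we mean a symmetric, nonnegative and bounded function $K$ on $\mathbb R$ with $0<\int K<\infty$. Given a bandwidth $h>0$, we consider the estimators

$$\hat f(\theta;h)=\frac1n\sum_{i=1}^n\delta_h(\theta-X_i),$$

where $\delta_h$ is the $2\pi$-periodic probability density that is proportional, for $y\in[-\pi,\pi)$, to one of the functions

$$K\Big(\frac yh\Big),\qquad K\Big(\frac{2\sin(y/2)}h\Big),\qquad \sum_{l\in\mathbb Z}K\Big(\frac{y+2\pi l}h\Big).\tag{1}$$

The first choice truncates the kernel and gives the Parzen–Rosenblatt type estimator $\hat f_{\rm PR}$ of Tenreiro (2022). The second gives the standard estimator $\hat f_{\rm ST}$ of Hall, Watson, and Cabrera (1987) and Bai, Rao, and Zhao (1988). The third gives the wrapped kernel estimator $\hat f_{\rm WK}$.

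Tenreiro (2026) proved that the three estimators have asymptotically equivalent MISE when $f$ is smooth and $K$ has a finite second moment and satisfies mild decay conditions. He also found that the equivalence fails for the Cauchy kernel $K(u)=(1+u^2)^{-1}$. For $f$ absolutely continuous with $f'\in L^2$, all three estimators then converge at the rate $n^{-2/3}$, but $\hat f_{\rm PR}$ is strictly the best. The efficiency of the other two relative to it is at least $0.7737$, the value taken at the cardioid densities. The rate $n^{-2/3}$ was obtained earlier for the wrapped Cauchy kernel by Tsuruta and Sagae (2017) and Tenreiro (2022), and for the Fejér kernel by Klar, Milošević, and Obradović (2024). Wrapped kernels that take negative values, such as those of Tsuruta (2026), are not considered here.

We ask how large the advantage of truncation over wrapping can be, and for which kernels a bound of Tenreiro's type survives. No moment, tail or regular variation condition is imposed. It turns out that the Cauchy rate marks the exact boundary. As long as $\hat f_{\rm PR}$ converges at the rate $n^{-2/3}$, the upper limit of the efficiency of $\hat f_{\rm WK}$ has a positive lower bound that depends on neither $K$ nor $f$. At any slower rate, say $n^{-2/3}\log\log n$, the wrapped estimator may converge as slowly as we please. We know of no earlier efficiency bound valid without tail assumptions, and of no earlier example in which the two estimators have different optimal rates for the same nonnegative kernel.

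Two classical ideas are used. The favourable sample sizes are selected in the manner of Pólya peaks (Edrei, 1965; Drasin and Shea, 1972), here among the record minima of a bias functional. The examples are lacunary scale mixtures, a device familiar from the theory of partial attraction (Feller, 1971, Section XVII.9).

Section 2 gives the efficiency bound. Section 3 determines the critical rate, for general and unimodal kernels and for smooth and rough densities. Section 4 gives the sharp rate inherited by $\hat f_{\rm WK}$ along the whole sequence of sample sizes. Section 5 shows that the value $0.7737$ is not itself a universal bound. Conclusions are drawn in Section 6, and the proofs are deferred to Section 7.

## 2 A lower bound for the efficiency of $\hat f_{\rm WK}$

Fix any $h_0>0$ such that $K$ has positive integral over $[-1/h_0,1/h_0]$, so that the three estimators are defined for $h\le h_0$. For $E\in\{{\rm PR},{\rm ST},{\rm WK}\}$ put

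$$R_E(n)=\inf_{0<h\le h_0}{\rm MISE}_E(n,h),\qquad {\rm MISE}_E(n,h)=\mathrm E\int_0^{2\pi}\{\hat f_E(\theta;h)-f(\theta)\}^2d\theta .$$

The sequences $R_{\rm PR}$ and $R_{\rm WK}$ are positive and tend to zero. The number of observations that $\hat f_{\rm PR}$ needs in order to match $\hat f_{\rm WK}$ is

$$m(n)=\min\{m\in\mathbb N:\ R_{\rm PR}(m)\le R_{\rm WK}(n)\}.$$

For the Cauchy kernel, $m(n)/n$ converges to the efficiency computed in Tenreiro (2026, Section 4). For a general kernel it need not converge.

**Theorem 1.** *Let $K$ be any kernel and $f$ any non-uniform square integrable density. If $R_{\rm PR}(n)=O(n^{-2/3})$, then*

$$\limsup_{n\to\infty}\frac{m(n)}n\ge\frac14 .$$

The hypothesis holds, for instance, when $K(u)=O(u^{-2})$ and $f$ is absolutely continuous on the circle with $f'\in L^2$. Indeed, the integrated squared bias is then at most a constant times that of the Cauchy kernel. We will see that the rate in the hypothesis cannot be weakened (Theorem 3), that the upper limit cannot be replaced by a lower limit (Theorem 4), and that $1/4$ cannot be replaced by $0.77$ (Theorem 5).

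## 3 The critical rates

Let $\mathcal K_0$ be the class of all kernels and $\mathcal K_1$ the class of unimodal kernels, that is, those that are nonincreasing on $[0,\infty)$. We write $\phi_g$ for the characteristic function of a density $g$, on the circle or on the line.

Let $\mathcal F_2$ be the class of non-uniform densities with $\sum_k k^4|\phi_f(k)|^2<\infty$, that is, with a square integrable second derivative. For $0<\sigma<2$, let $\mathcal F_\sigma$ be the class of densities of exact smoothness $\sigma$, in the sense that

$$c_1N^{-2\sigma}\le\sum_{k\ge N}|\phi_f(k)|^2\le c_2N^{-2\sigma},\qquad N\in\mathbb N,\tag{2}$$

for some $c_1,c_2>0$. For example, the wrapped exponential density, which has a jump, belongs to $\mathcal F_{1/2}$. The wrapped Laplace density, which has a corner, belongs to $\mathcal F_{3/2}$.

For $a\ge0$, $0<\sigma\le2$ and $\nu\in\{0,1\}$ we set

$$r_n(a)=n^{-2a/(2a+1)},\qquad a_*=a_*(\sigma,\nu)=\frac{\sigma}{2+\nu\sigma}.$$

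Thus $r_n(a)$ is the MISE rate that corresponds to a bias of order $h^a$. The next two results show that $r_n(a_*)$ is the critical rate for the classes $\mathcal K_\nu$ and $\mathcal F_\sigma$.

**Theorem 2.** *Let $K\in\mathcal K_\nu$ and $f\in\mathcal F_\sigma$. Let $E={\rm PR}$, or let $E={\rm ST}$ and assume that $f$ is not $\pi$-periodic. If $R_E(n)=O(r_n(a_*))$, then*

$$\liminf_{n\to\infty}\frac{R_{\rm WK}(n)}{R_E(n)}<\infty .$$

**Theorem 3.** *Let $\nu\in\{0,1\}$ and let $(\eta_n)$ be any positive sequence tending to zero. There is a positive, infinitely differentiable kernel $K\in\mathcal K_\nu$, which is a scale mixture of normal kernels when $\nu=1$, with the following properties.*

*(i) For every $\sigma\in(0,2]$ and every $f\in\mathcal F_\sigma$,*

$$R_{\rm PR}(n)+R_{\rm ST}(n)=O\big(\eta_n^{-1}r_n(a_*)\big).$$

*(ii) For every non-uniform square integrable density $f$, we have $R_{\rm WK}(n)/\eta_n\to\infty$ and, almost surely,*

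$$\eta_n^{-1}\inf_{h>0}\int_0^{2\pi}\{\hat f_{\rm WK}(\theta;h)-f(\theta)\}^2d\theta\to\infty .$$

The bandwidths used to prove (i) are deterministic and depend on $f$ only through $\sigma$. In contrast, (ii) covers every bandwidth selector, even one that uses both the sample and $f$.

Take $\eta_n=1/\log\log n$, for instance. We obtain a kernel for which $\hat f_{\rm PR}$ and $\hat f_{\rm ST}$ have MISE $O(n^{-2/3}\log\log n)$ on $\mathcal F_2$, while $\hat f_{\rm WK}$ does not even reach the rate $1/\log\log n$. By Theorem 2, no such kernel exists if the factor $\log\log n$ is deleted from the first rate. Note also that $\hat f_{\rm ST}$, which is equivalent to $\hat f_{\rm WK}$ for the Cauchy kernel, shares the rate bound of $\hat f_{\rm PR}$ in these examples. Some critical exponents are given in Table 1.

| Kernels | Exponent | $\sigma=1/2$ | $\sigma=1$ | $\sigma=3/2$ | $\sigma=2$ |
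|---|---|---|---|---|---|
| all | $\sigma/(\sigma+1)$ | $1/3$ | $1/2$ | $3/5$ | $2/3$ |
| unimodal | $2\sigma/(3\sigma+2)$ | $2/7$ | $2/5$ | $6/13$ | $1/2$ |

Table 1: *Exponent $r$ of the critical rate $n^{-r}$ for densities in $\mathcal F_\sigma$.*

## 4 The rate inherited by $\hat f_{\rm WK}$

Theorems 1 and 2 control $\hat f_{\rm WK}$ along a subsequence of sample sizes. We now determine what can be guaranteed for all large $n$.

**Theorem 4.** *Let $\nu\in\{0,1\}$, $0<\sigma\le2$ and $a_*\le a<\sigma$, and put*

$$b=\sigma\,\frac{(2+\nu\sigma)a-\sigma}{a+\nu\sigma^2}.\tag{3}$$

*(i) Let $K$, $f$ and $E$ be as in Theorem 2. If $R_E(n)=O(r_n(a))$, then $R_{\rm WK}(n)=o(r_n(b))$.*

*(ii) For every positive sequence $\eta_n\to0$ there is a positive, infinitely differentiable kernel $K\in\mathcal K_\nu$ such that, for all $f\in\mathcal F_\sigma$,*

$$R_{\rm PR}(n)+R_{\rm ST}(n)=O(r_n(a))\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{R_{\rm WK}(n)}{\eta_n\,r_n(b)}=\infty .$$

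For $f\in\mathcal F_2$, this says that $R_{\rm PR}(n)=O(n^{-r})$ implies

$$R_{\rm WK}(n)=o\big(n^{-8(3r-2)/(25r-16)}\big),\qquad \tfrac23\le r<\tfrac45,$$

for every kernel, and

$$R_{\rm WK}(n)=o\big(n^{-16(2r-1)/(25r-8)}\big),\qquad \tfrac12\le r<\tfrac45,$$

for every unimodal kernel. Neither bound can be improved by any prescribed factor tending to zero. In particular, a unimodal kernel that attains the Cauchy rate when truncated is guaranteed the rate $o(n^{-8/13})$ when wrapped, and no more. The loss in the exponent disappears only as $r$ approaches the classical value $4/5$.

## 5 The cardioid case

The cardioid densities are those with $\phi_f(k)=0$ for all $k\ge2$. They are the least favourable densities for the wrapped Cauchy kernel. Since the Cauchy rate is critical, one might expect their efficiency $0.7737$ to be the best constant in Theorem 1. This is not so.

**Theorem 5.** *There is a positive, infinitely differentiable kernel such that, for every non-uniform cardioid density,*

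$$R_{\rm PR}(n)=O(n^{-2/3})\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{m(n)}n<0.77 .$$

## 6 Conclusions

For symmetric nonnegative kernels and densities in $\mathcal F_\sigma$, we have found the exact rate of $\hat f_{\rm PR}$ that forces $\hat f_{\rm WK}$ to be comparable with it infinitely often. At any slower rate, wrapping may make convergence arbitrarily slow. At faster rates $r_n(a)$, $a<\sigma$, the worst possible loss is given by (3). For smooth densities and general kernels, the critical rate is that of the Cauchy kernel.

The extremal kernels have very irregular tails and are not proposed for practical use. Their role is to show what a general comparison theorem can assert. We have not determined the best constant in Theorem 1, which lies between $0.25$ and $0.77$.

## 7 Proofs

We write $A\lesssim B$ if $A\le CB$, where $C$ may depend on $K$, $f$ and the fixed parameters, but not on the sample size, the bandwidth or any running variable. For a real sequence $(c_k)_{k\ge1}$ let

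$$\|c_k\|_f=\Big(\frac1\pi\sum_{k=1}^\infty c_k^2|\phi_f(k)|^2\Big)^{1/2}.$$

Put $\alpha(h)=\int_{-\pi}^\pi\delta_h^2$ and $B(h)=\|1-\phi_{\delta_h}(k)\|_f$. As in Tenreiro (2026, proof of Theorem 1), Parseval's identity gives

$${\rm MISE}(n,h)={\rm IV}+B(h)^2,\qquad {\rm IV}=\frac1{\pi n}\sum_{k=1}^\infty\phi_{\delta_h}(k)^2\big(1-|\phi_f(k)|^2\big),\tag{4}$$

and $\alpha(h)-\int f^2\le n\,{\rm IV}\le\alpha(h)$. Let $d=\int K^2/(\int K)^2$. As $h\to0$,

$$\alpha(h)\sim d/h\ \text{ for PR},\qquad \alpha(h)\ge(1+o(1))\,d/h\ \text{ for WK},\tag{5}$$

the latter by keeping only the term $l=0$ in (1).

In Lemmas 1 and 3 and their applications we normalise $K$ so that $\int K=1$. Then $\phi_{\delta_h}(k)=\phi_K(kh)$ for WK. For $x>0$ define

$$S(x)=\int_{-x}^x\Big(1-\cos\frac{\pi u}x\Big)K(u)\,du,\qquad T(x)=\|S(x/k)\|_f,\qquad V(x)=2\int_x^\infty T(y)\frac{dy}y .$$

By dominated convergence, $S$ and $T$ are continuous and tend to zero at infinity. They are bounded, and positive for large $x$. Since $(1-\cos v)/v^2$ decreases on $(0,\pi]$, the functions $x^2S(x)$ and $x^2T(x)$ are nondecreasing. If $K\in\mathcal K_1$, then $S(x)/x=\int_{-1}^1(1-\cos\pi t)K(tx)\,dt$ is nonincreasing, and so is $T(x)/x$. Finally, let

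$$c_0=\int_0^\pi\frac{1-\cos t}t\,dt=1.6482\ldots$$

**Lemma 1.** *The following bounds hold uniformly in $n$.*

*(a) For PR and ST, $B$ is bounded away from zero on every interval $[h_1,h_0]$ with $h_1>0$.*

*(b) As $h\to0$, ${\rm MISE}_{\rm PR}(n,h)\ge(1+o(1))\,d/(nh)+T(\pi/h)^2$.*

*(c) If $f$ is not $\pi$-periodic, then ${\rm MISE}_{\rm ST}(n,h)\gtrsim\min\{1,\ 1/(nh)+T(2/h)^2\}$ for small $h$.*

*(d) As $x\to\infty$, $R_{\rm WK}(n)\le(1+o(1))\,d\,x/(2n)+V(x)^2/c_0^2$.*

**Proof:** (a) On $[h_1,h_0]$ the densities $\delta_h$ are uniformly bounded. Hence $1-\phi_{\delta_h}(k)$ is bounded away from zero for each fixed $k\ge1$, and we may take $k$ with $\phi_f(k)\neq0$.

(b) Here $\delta_h$ is the law of $hU$ given $|U|\le\pi/h$, where $U$ has density $K$. Keeping only $|U|\le\pi/(kh)$ gives $1-\phi_{\delta_h}(k)\ge S(\pi/(kh))$. Now use (4) and (5).

(c) Substitute $y=2\arcsin(hu/2)$, so that $|hu|\le|y|\le\pi|hu|/2$. Then $\delta_h(y)\,dy=Z^{-1}J\,K(u)\,du$ on $|u|<2/h$, where $J=1/\cos(y/2)\ge1$ and $Z$ is the normalising constant. Choose an odd $k_1\ge1$ with $\phi_f(k_1)\ne0$, and put $Z_0=2/\sin(\pi/(4k_1))$.

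Suppose that $Z>Z_0$. On the arc $|y|\le\pi-\pi/(2k_1)$ we have $J\le Z_0/2$, so this arc has mass at most $1/2$. Outside it, $\cos(k_1y)\le0$. Hence $1-\phi_{\delta_h}(k_1)\ge1/2$ and $B(h)\gtrsim1$.

Suppose that $Z\le Z_0$. Then $\alpha(h)\ge h^{-1}Z_0^{-2}\int_{|u|<2/h}K^2\gtrsim1/h$. For $|u|\le2/(kh)$ we have $|ky|\le\pi$, and so

$$1-\cos ky\ge\frac2{\pi^2}(khu)^2\ge\frac{16}{\pi^4}\Big(1-\cos\frac{\pi khu}2\Big).$$

Integration gives $B(h)\gtrsim T(2/h)$.

(d) Let $\Psi(v)=2\int_0^{\min(v,\pi)}(1-\cos t)\,dt/t$. As $\Psi(v)/v^2$ is nonincreasing, $\Psi(v)\ge2c_0\min(1,v^2/\pi^2)$. For $h\le2/x$, Fubini's theorem gives

$$1-\phi_K(kh)\le2\int\min\Big(1,\frac{k^2u^2}{x^2}\Big)K(u)\,du\le\frac1{c_0}\int\Psi\Big(\frac{\pi k|u|}x\Big)K(u)\,du=\frac2{c_0}\int_x^\infty S(y/k)\frac{dy}y .$$

By Minkowski's inequality, $B(h)\le V(x)/c_0$ for all $h\le H:=2/x$.

The variance may be large for particular bandwidths, so we average it. Fix $t\in(0,1)$. Since $\alpha(h)=(2\pi)^{-1}+\pi^{-1}\sum_{k\ge1}\phi_K(kh)^2$, its mean over $[tH,H]$ is

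$$\frac1{2\pi}+\frac1{\pi(1-t)H}\int_0^\infty\phi_K(v)^2\sum_{v/H\le k\le v/(tH)}\frac1k\;dv .$$

The inner sum is at most $1+\log(1/t)$ and tends to $\log(1/t)$ as $H\to0$. Moreover, $\int_0^\infty\phi_K^2=\pi d$. The mean is therefore asymptotic to $d\log(1/t)/((1-t)H)$. Letting $t\uparrow1$, we get $\inf_{h\le H}\alpha(h)\le(1+o(1))\,d/H$, which proves (d). ∎

For PR and WK we have $B(h)\to0$ as $h\to0$, and $\alpha(h)$ is finite for arbitrarily small $h$. So $R_{\rm PR}$ and $R_{\rm WK}$ tend to zero, as stated in Section 2. Their positivity follows from (4), by keeping one frequency with $\phi_f(k)\neq0$.

The next lemma is the main step. Information about the running minimum of a function alone is enough to control its tail integral.

**Lemma 2.** *Let $\tau:[x_0,\infty)\to(0,\infty)$, with $x_0>0$, be continuous and tend to zero. Assume that $x^\sigma\tau(x)$ is nondecreasing and, if $\nu=1$, that $\tau(x)/x$ is nonincreasing. Fix $\lambda>1$ and put*

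$$\varepsilon_i=\lambda^{-i}\tau(x_0),\qquad x_i=\min\{x\ge x_0:\tau(x)\le\varepsilon_i\}.$$

*Suppose that $\varepsilon_i=O(x_i^{-a})$.*

*(a) If $a=a_*$, then $\int_{x_i}^\infty\tau(y)\,dy/y\lesssim\varepsilon_i$ along an infinite set of indices $i$. If $\sigma=2$ and $\nu=0$, the same indices satisfy*

$$2\int_{2x_i}^\infty\tau(y)\frac{dy}y\le\Big(\lambda^2+\frac14\Big)\varepsilon_i.\tag{6}$$

*(b) If $a_*<a<\sigma$, then $\tau(y)=o(y^{-b})$ as $y\to\infty$, with $b$ given by (3).*

**Proof:** We have $\tau(x_i)=\varepsilon_i$ and $x_i\uparrow\infty$, and the sequence $M_i=x_i^\sigma\varepsilon_i$ is nondecreasing. For $y\in[x_j,x_{j+1}]$,

$$\tau(y)\le M_{j+1}y^{-\sigma},\qquad\text{and}\qquad \tau(y)\le\varepsilon_j\,y/x_j\ \text{ if }\nu=1.\tag{7}$$

(a) Let $\kappa=1/(1+\nu\sigma)$. The sequence $w_j=\varepsilon_jM_j^\kappa=(\varepsilon_jx_j^{a_*})^{1+\kappa}$ is positive and bounded. Hence there are infinitely many $i$ such that $w_j\le\lambda w_i$ for all $j\ge i$. Fix one of them. For $l\ge i$, a telescoping sum gives

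$$\sum_{j\ge l}\varepsilon_j\Big\{\Big(\frac{M_{j+1}}{M_j}\Big)^\kappa-1\Big\}=\lambda\sum_{j\ge l}w_{j+1}\big(M_j^{-\kappa}-M_{j+1}^{-\kappa}\big)\le\lambda^2\varepsilon_i\Big(\frac{M_i}{M_l}\Big)^\kappa.\tag{8}$$

On the other hand,

$$\int_{x_j}^{x_{j+1}}\tau(y)\frac{dy}y\le(1+\sigma^{-1})\,\varepsilon_j\Big(\frac{M_{j+1}}{M_j}\Big)^\kappa .$$

For $\nu=0$ this follows from the first bound in (7). For $\nu=1$, use the second bound below the point $x_j(M_{j+1}/M_j)^\kappa$ and the first bound above it. Summing over $j\ge i$ and using (8) with $l=i$ proves the first assertion.

Now let $\sigma=2$ and $\nu=0$, so that $\kappa=1$. By (7),

$$2\int_x^{x_{j+1}}\tau(y)\frac{dy}y\le M_{j+1}x^{-2}-\varepsilon_{j+1},\qquad x\in[x_j,x_{j+1}].$$

At $x=x_j$ the right-hand side equals $\varepsilon_j-\varepsilon_{j+1}+\varepsilon_j(M_{j+1}/M_j-1)$. Choose $l>i$ with $x_{l-1}\le2x_i<x_l$, and put $\mu=M_l/M_i\ge1$. Using (8),

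$$2\int_{2x_i}^\infty\tau(y)\frac{dy}y\le\Big(\frac{M_l}{4x_i^2}-\varepsilon_l\Big)+\Big(\varepsilon_l+\frac{\lambda^2\varepsilon_i}\mu\Big)=\varepsilon_i\Big(\frac\mu4+\frac{\lambda^2}\mu\Big).$$

We have $\lambda\varepsilon_l=M_{l-1}/x_{l-1}^2\ge\varepsilon_i/4$ and $w_l\le\lambda w_i$, whence $\mu\le4\lambda^2$. The convex function $\mu/4+\lambda^2/\mu$ equals $\lambda^2+1/4$ at both ends of $[1,4\lambda^2]$. This proves (6).

(b) Put $\xi=\sigma/a-1>0$ and $\gamma=\xi/(1+\nu\sigma)$. Definition (3) is equivalent to

$$\sigma-b=\sigma\gamma(1+\nu b),\tag{9}$$

and in particular $b<\sigma$. Let $y\in[x_i,x_{i+1}]$. The hypothesis and (7) give $y^\sigma\tau(y)\le M_{i+1}\lesssim\varepsilon_i^{-\xi}$. We also have

$$\varepsilon_i^{1+\nu\sigma}\ge M_i\,\tau(y)^{\nu\sigma}y^{-\sigma},$$

because $y\ge x_i$ when $\nu=0$, and by the second bound in (7) when $\nu=1$. Eliminating $\varepsilon_i$ and using (9), we obtain

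$$\{y^b\tau(y)\}^{1+\nu\sigma\gamma}\lesssim M_i^{-\gamma}.$$

This proves the claim if $M_i\to\infty$. Otherwise $\tau(y)=O(y^{-\sigma})=o(y^{-b})$. ∎

**Lemma 3.** *Let $K\in\mathcal K_\nu$. Assume either that $\sigma=2$ and $f\in L^2$ is non-uniform, or that $\sigma<2$ and $f\in\mathcal F_\sigma$. Let $E$ be as in Theorem 2, and suppose that $R_E(n)=O(r_n(a))$ for some $a>0$. Then there is a function $\tau$, equal to $T$ when $\sigma=2$, that satisfies the hypotheses of Lemma 2 for every $\lambda>1$, and for which*

$$V(x)\lesssim\int_x^\infty\tau(y)\frac{dy}y,\qquad R_E(n_i)\gtrsim\varepsilon_i^2,\quad\text{where } n_i=\lceil x_i/\varepsilon_i^2\rceil.\tag{10}$$

**Proof:** For $\sigma=2$ take $\tau=T$ and $q=1$. For $\sigma<2$ define

$$\tau(x)^2=\int_0^1t^{2\sigma-1}S(tx)^2dt=x^{-2\sigma}\int_0^xy^{2\sigma-1}S(y)^2dy .$$

In both cases, for $x_0$ large, the required positivity, continuity, decay and monotonicity follow from the properties of $S$.

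For $\sigma<2$, choose an integer $q$ with $c_2q^{-2\sigma}\le c_1/2$. By (2), the sum of $|\phi_f(k)|^2$ over $q^l\le k<q^{l+1}$ is of exact order $q^{-2\sigma l}$. So is the integral of $t^{2\sigma-1}$ over $q^{-l-1}\le t\le q^{-l}$. For such $k$ and $t$, the monotonicity of $x^2S(x)$ gives $q^{-4}S(tx/q)\le S(x/k)\le q^4S(qtx)$. Summing over $l\ge0$, we get

$$\tau(x/q)\lesssim T(x)\lesssim\tau(qx),$$

which is trivial for $\sigma=2$. The bound on $V$ follows.

Put $x=\pi/(qh)$ for PR and $x=2/(qh)$ for ST. By Lemma 1(b) and (c), for small $h$,

$${\rm MISE}_E(n_i,h)\gtrsim\min\{1,\ x/n_i+\tau(x)^2\}.$$

If $x_0\le x\le x_i$, then $\tau(x)\ge\varepsilon_i$. If $x>x_i$, then $x/n_i\gtrsim\varepsilon_i^2$. Lemma 1(a) covers the remaining bandwidths, and (10) is proved. Finally,

$$\varepsilon_i^2\lesssim R_E(n_i)\lesssim(x_i/\varepsilon_i^2)^{-2a/(2a+1)},$$

which rearranges to $\varepsilon_i\lesssim x_i^{-a}$. ∎

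**Proof of Theorem 1:** Apply Lemmas 2 and 3 with $\sigma=2$, $\nu=0$, $a=a_*=1$ and $\tau=T$. Since $(5/4)^2/c_0^2<0.5754$, we can choose $\lambda>1$ with $(\lambda^2+1/4)^2/c_0^2\le0.576$. Let $i\to\infty$ through the indices satisfying (6), and put

$$N_i=\Big\lceil\frac{d\,x_i}{0.422\,\varepsilon_i^2}\Big\rceil .$$

Lemma 1(d), with $x=2x_i$, gives $R_{\rm WK}(N_i)\le(0.998+o(1))\varepsilon_i^2<\varepsilon_i^2$.

Let $m=m(N_i)$. There is then a bandwidth $h$ with ${\rm MISE}_{\rm PR}(m,h)<\varepsilon_i^2$. By Lemma 1(a) and (b), $h\to0$ and $T(\pi/h)<\varepsilon_i$. Hence $\pi/h=x_i/t$ for some $t\in(0,1)$. As $x^2T(x)$ is nondecreasing, $T(\pi/h)\ge t^2\varepsilon_i$. Lemma 1(b) now yields

$$(1+o(1))\frac{d\,x_i}{\pi m}\le t(1-t^4)\,\varepsilon_i^2\le4\cdot5^{-5/4}\varepsilon_i^2 .$$

Therefore

$$\limsup_{n\to\infty}\frac{m(n)}n\ge\frac{0.422\cdot5^{5/4}}{4\pi}=0.2510\ldots>\frac14 .\qquad ∎$$

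**Proof of Theorem 2:** Take $\tau$ from Lemma 3 with $a=a_*$. Along the indices given by Lemma 2(a), we have $V(x_i)\lesssim\varepsilon_i$. By Lemma 1(d) and (10),

$$R_{\rm WK}(n_i)\lesssim x_i/n_i+V(x_i)^2\lesssim\varepsilon_i^2\lesssim R_E(n_i).\qquad ∎$$

All our examples have the form

$$K(u)=\sum_{j=0}^\infty\frac{p_j}{L_j}\,G_j\Big(\frac u{L_j}\Big),\tag{11}$$

where $p_0=L_0=1$, $L_{j+1}\ge2L_j$, and $(p_j)$ is nonincreasing with $0<p_j\le2^{1-j}$. We take $G_0(u)=\pi^{-1/2}e^{-u^2}$ and $G_j=G$ for $j\ge1$. If $\nu=1$, then $G=G_0$. If $\nu=0$, then $G$ is an infinitely differentiable symmetric probability density supported in $\pi\le|u|\le2\pi$.

The series (11) and all its termwise derivatives converge uniformly. So $K$ is positive and infinitely differentiable, and $K\in\mathcal K_\nu$. For $j\ge1$ put

$$A_j=\sum_{l<j}p_lL_l^\sigma\ge1,\qquad Y_j=(L_jp_j^{-\nu})^{1/(1+\nu\sigma)} .$$

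**Lemma 4.** *Let $K$ be given by (11), and let $j\ge1$.*

*(a) If $f\in\mathcal F_\sigma$, $E\in\{{\rm PR},{\rm ST}\}$ and $1\le x\le Y_j$, then ${\rm MISE}_E(n,1/x)\lesssim x/n+(A_jx^{-\sigma})^2$.*

*(b) For WK there is $c>0$, independent of $j$, such that $|\phi_{\delta_h}(k)|\le1-cp_j$ whenever $k\ge1$ and $h\ge1/L_j$.*

**Proof:** (a) With $h=1/x$ we have $\delta_h(y)=Z^{-1}xK(x\ell(y))$, where $\ell(y)$ is $|y|$ or $2|\sin(y/2)|$. In both cases $2|y|/\pi\le\ell(y)\le|y|$. The term $j=0$ of (11) shows that $Z\ge\int_{-\pi}^\pi G_0$. Hence $\alpha(h)\le\sup\delta_h\lesssim x$.

We have $\|1-\cos ky\|_f\lesssim|y|^\sigma$. This is clear for $\sigma=2$. For $\sigma<2$ it follows from (2) and the bound $1-\cos ky\le\min(2,k^2y^2)$, by summing over dyadic blocks of $k$. Minkowski's inequality then gives

$$B(h)\lesssim\int_{-\pi}^\pi|y|^\sigma\delta_h(y)\,dy .$$

Since $G_l\lesssim G_0$, the $l$th term of (11) contributes at most a constant times

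$$\frac{p_lx}{L_l}\int_{-\pi}^\pi|y|^\sigma G_0\Big(\frac{2xy}{\pi L_l}\Big)dy\lesssim p_l\min\Big\{\Big(\frac{L_l}x\Big)^\sigma,\ \frac x{L_l}\Big\}.$$

The terms with $l<j$ contribute $O(A_jx^{-\sigma})$. If $\nu=0$, those with $l\ge j$ vanish, because $x\ell(y)/L_l<\pi$ for $|y|<\pi$. If $\nu=1$, they contribute at most a constant times

$$\sum_{l\ge j}\frac{p_lx}{L_l}\le\frac{2x}{Y_j^{1+\sigma}}\le2x^{-\sigma}.$$

(b) We have $\phi_{\delta_h}(k)=\sum_lp_l\phi_{G_l}(khL_l)/\sum_lp_l$. It remains to note that $\sup_{t\ge1}|\phi_G(t)|<1$, since $G$ is a density. ∎

**Proof of Theorem 3:** Take $p_j=2^{-j}$. Choose $L_j\ge2L_{j-1}$ inductively so large that

$$\eta_n\le L_{j-1}^{-4}\quad\text{and}\quad\eta_n^{1/2}+n^{-1/3}\le4^{-j},\qquad\text{for all }n\ge L_j^{1/3}.\tag{12}$$

This choice does not depend on $\sigma$.

(i) Let $a=a_*$ and $z=n^{1/(2a+1)}$. For large $n$, choose $j\ge2$ with $Y_{j-1}^\sigma<z^a\le Y_j^\sigma$, and take $x=\min(z,Y_j)$. Then $x\to\infty$, $x/n\le z^{-2a}=r_n(a)$ and $A_j\le2L_{j-1}^\sigma$.

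Suppose that $x=z$. Since $(\sigma-a)/a=1+\nu\sigma$, we have $z^{\sigma-a}\ge Y_{j-1}^{\sigma(1+\nu\sigma)}\ge L_{j-1}^\sigma$. So $A_jx^{-\sigma}\le2z^{-a}$.

Suppose that $x=Y_j$. Then $x^{-\sigma}\le z^{-a}$ and $n\ge z\ge Y_j\ge L_j^{1/3}$. By (12), $A_j^2\le4L_{j-1}^4\le4/\eta_n$.

In both cases Lemma 4(a) gives the stated bound.

(ii) Write ISE for the integrated squared error of $\hat f_{\rm WK}$. If $h<n^{-2}$, the nonnegativity of $\delta_h$ and (5) give $\int\hat f_{\rm WK}^2\ge\alpha(h)/n\gtrsim n$. So ISE tends to infinity, uniformly over these bandwidths.

Fix $k\ge1$ with $\phi_f(k)\ne0$, and let $\phi_n$ be the empirical characteristic function. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely $|\phi_n(k)-\phi_f(k)|\le n^{-1/3}$ for large $n$. Choose $j$ with $L_j<n^2\le L_{j+1}$. For all $h\ge n^{-2}$, Parseval's identity and Lemma 4(b) give

$$(\pi\,{\rm ISE})^{1/2}\ge|\phi_{\delta_h}(k)\phi_n(k)-\phi_f(k)|\ge c\,2^{-j-1}|\phi_f(k)|-n^{-1/3}.$$

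By (12), the right-hand side divided by $\eta_n^{1/2}$ tends to infinity. This proves the almost sure statement. The statement on $R_{\rm WK}$ follows from Fatou's lemma, applied along any sequence of bandwidths. ∎

**Proof of Theorem 4:** (i) If $a=a_*$, then $b=0$, and we already know that $R_{\rm WK}(n)\to0$. Otherwise $b>0$, and Lemmas 2(b) and 3 give $V(x)=o(x^{-b})$. Apply Lemma 1(d) with $x=t\,n^{1/(2b+1)}$, for fixed $t>0$. This gives $\limsup R_{\rm WK}(n)/r_n(b)\le td/2$, and we let $t\to0$.

(ii) Let $\xi$ and $\gamma$ be as in the proof of Lemma 2(b). Identity (9) also holds for $a=a_*$. The number $A_j$ depends only on the terms of (11) with index less than $j$, so we may define recursively

$$p_j=A_j^{-\xi}L_j^{-b},\qquad z_j=(Y_j^\sigma/A_j)^{1/a},\qquad j\ge1,$$

with $z_0=0$. Since $p_j\le L_j^{-b}$, identity (9) gives

$$z_j^{\sigma-a}=A_j^{-\xi}(L_jp_j^{-\nu})^{\sigma\gamma}\ge A_j^{-\xi}L_j^{\sigma-b}=p_jL_j^\sigma .$$

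The right-hand side tends to infinity with $L_j$. We can therefore choose $L_j\ge\max(2L_{j-1},jA_j)$ so large that

$$p_jL_j^\sigma\ge\max(A_j,2^{j/\xi}),\qquad z_j>z_{j-1},\qquad \eta_n\le A_j^{-2\xi}/j\ \text{ for all }n\ge L_j .$$

Then $(p_j)$ is nonincreasing and $p_{j+1}\le A_{j+1}^{-\xi}\le2^{-j}$, as (11) requires. Moreover, $z_j\uparrow\infty$ and $A_{j+1}\le2z_j^{\sigma-a}$.

For large $n$, put $z=n^{1/(2a+1)}$, choose $j\ge2$ with $z_{j-1}<z\le z_j$, and take $x=\min(z,Y_j)$. If $x=z$, then $A_jx^{-\sigma}\le2z_{j-1}^{\sigma-a}z^{-\sigma}\le2z^{-a}$. If $x=Y_j$, then $A_jx^{-\sigma}=z_j^{-a}\le z^{-a}$. By Lemma 4(a), both $R_{\rm PR}(n)$ and $R_{\rm ST}(n)$ are $O(r_n(a))$.

Now take $n=\lceil L_j/p_j^2\rceil\ge L_j^{1+2b}$. Using Lemma 4(b) for $h\ge1/L_j$ and (5) for $h<1/L_j$, we obtain, for large $j$,

$$R_{\rm WK}(n)\gtrsim\min(p_j^2,\ L_j/n)\gtrsim p_j^2=A_j^{-2\xi}L_j^{-2b}\ge j\,\eta_n\,r_n(b).\qquad ∎$$

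**Proof of Theorem 5:** Fix $\zeta\in(0,1)$. Use the kernel just constructed with $\sigma=2$, $\nu=0$, $a=1$, any $(\eta_n)$, and $G$ supported in $\pi\le|u|\le(1+\zeta)\pi$. Then $R_{\rm PR}(n)=O(n^{-2/3})$, and $s=\int u^2G(u)\,du$ lies in $[\pi^2,(1+\zeta)^2\pi^2]$. Here $p_j=1/A_j$ and $L_j/A_j\to\infty$. Hence

$$A_{j+1}\sim p_jL_j^2,\qquad p_{j+1}=o(p_j),\qquad P_j:=\frac{sA_j}{2L_j^2}\sim\frac s2\,p_{j+1}.\tag{13}$$

For a cardioid density, $B(h)^2=C\beta(h)^2$, where $\beta(h)=(1-\phi_{\delta_h}(1))\int K$ and $C>0$ is the same constant for PR and WK. Write $R_{\rm WK}(n)=C\rho^2$ with $\rho=\rho_n>0$, so that $\rho\to0$. For large $n$ define $j=j(n)\to\infty$ by

$$(1+\zeta)P_j<\rho\le(1+\zeta)P_{j-1},$$

and put

$$h_*=\Big(\frac{2\rho}{sA_j}\Big)^{1/2},\qquad N=\frac d{C\rho^2h_*},\qquad \omega=\frac2{(1+\zeta)s}.$$

Then $h_*\to0$, $N\to\infty$ and, by (13),

$$h_*L_j=(\rho/P_j)^{1/2}>(1+\zeta)^{1/2},\qquad p_j/\rho\ge\omega+o(1).\tag{14}$$

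Consider first PR with $h=th_*$, where $t\in(0,1)$ is fixed and $th_*L_j\ge1$. The terms $l\ge j$ of (11) are removed by the truncation, and $G_0$ has second moment $1/2\le s$. Hence $\beta(h)\le(1+o(1))sA_jh^2/2=(1+o(1))t^2\rho$. By (4) and (5),

$$m(n)\le(1+o(1))\frac N{t(1-t^4)}.\tag{15}$$

By (14), $t=(1+\zeta)^{-1/2}$ is always admissible. So $m(n)=O(N)$.

Consider next WK, and choose $h=t_nh_*$ with ${\rm MISE}_{\rm WK}(n,h)\le(1+o(1))C\rho^2$. Then

$$p_{j-1}\{1-\phi_G(hL_{j-1})\}+p_j\{1-\phi_G(hL_j)\}\le\beta(h)\le(1+o(1))\rho.\tag{16}$$

The function $1-\phi_G$ is bounded away from zero outside every neighbourhood of the origin. Since $\rho=O(p_j)=o(p_{j-1})$, it follows that $hL_{j-1}\to0$. By (13), the first term in (16) is then asymptotic to $sA_jh^2/2=t_n^2\rho$. In particular, $(t_n)$ is bounded. From (4) and (5),

$$N/n\le t_n\{1-\beta(h)^2/\rho^2\}+o(1).\tag{17}$$

Pass to any subsequence along which $t_n$ converges, say to $t_\infty$. If $t_\infty=0$, then (17) and $m(n)=O(N)$ give $m(n)/n\to0$.

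If $t_\infty>0$, then $hL_j$ is bounded away from zero by (14), and (16) gives $\rho\gtrsim p_j$. By (13) and (14), $h_*L_j\to\infty$. This has two consequences. First, $t=5^{-1/4}$ is admissible in (15). Second, $\phi_G(hL_j)\to0$, so that $\beta(h)/\rho\ge t_\infty^2+\omega+o(1)$. Combining (15) and (17), we conclude that

$$\limsup_{n\to\infty}\frac{m(n)}n\le\frac{5^{5/4}}4\,\max_{t\ge0}\ t\{1-(t^2+\omega)^2\}.$$

The maximum is attained at $t^2=(\sqrt{5+4\omega^2}-3\omega)/5$. As $\zeta\to0$ we have $\omega\to2/\pi^2$, and the right-hand side tends to $0.7691\ldots$ It is therefore less than $0.77$ for $\zeta$ small enough. ∎
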